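# Bias Correction for Fluid Approximation in Every Newsvendor Network: A Sharp Horizon Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-corrected arrival rate is a deterministic demand profile whose fluid solution is optimal for a stochastic newsvendor network. Er and Liu (2025) characterized the networks in which such a profile exists for every demand distribution and every planning horizon. Their condition fails whenever a flexible resource can be worth buying purely as a buffer.

We show that this failure is confined to finitely many horizons. We give a necessary and sufficient condition for existence under all distributions at each fixed horizon $T$. Every network with $m$ resource pools satisfies it once $T\gamma\ge m-1$, where $\gamma>0$ is a margin that does not depend on demand. The constant $m-1$ is best possible. The sets of valid horizons that can occur are exactly the sets of positive integers that are closed under addition and have finite complement. Testing a horizon takes polynomial time for $T=1$ and is $\Pi_2^p$-complete for each $T\ge2$. For a given distribution, a correction exists whenever an optimal plan has at least $m-1$ slack periods in expectation. For empirical data, two linear programs then compute it.

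**Key words:** fluid approximation, newsvendor network, decision-focused learning, capacity sizing

## 1. Introduction

The classical newsvendor chooses a capacity by solving
$$\min_{b\ge0}\ cb+p\,\mathbb E(D-b)^+,\qquad 0<c<p.$$
If $D$ is replaced by its $(1-c/p)$-quantile, the resulting deterministic problem returns an optimal capacity. One suitably chosen number can therefore stand in for the whole distribution.

We study the same substitution with $n$ customer classes, $m$ resource pools and $T$ periods:
$$\min_{b\ge0}\ J_{\mathcal D}(b):=Tc^\top b+\mathbb E_{(D_1,\dots,D_T)\sim\mathcal D}\sum_{t=1}^T\pi(b,D_t),\tag{P1}$$
$$\pi(b,D):=\min\{p^\top(D-Rx):\ Ax\le b,\ Rx\le D,\ x\ge0\}.$$
Capacity $b$ is bought once, and the allocation $x$ is chosen after each period's demand is seen.

### 1.1. Fluid approximation of (P1) and its correction

Fluid approximation replaces $\mathcal D$ by a deterministic profile $\lambda=(\lambda_1,\dots,\lambda_T)$, usually the mean. Er and Liu (2025) ask when some other profile yields an optimal capacity, and call such a profile *decision-corrected*. Their main result (Theorems 1 and 2) concerns existence for all distributions and all horizons at once. It requires every pool that is ever purchased to be a cheapest way of serving some class, at a cost no larger than that class's penalty.

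### 1.2. Why fix the horizon?

That requirement excludes a standard use of flexibility: a resource that costs more than each dedicated alternative and is bought to pool risk. However, a planner needs a correction only at the horizon actually used, such as 24 hourly periods. This leads to our question.

***For a given network, at which horizons does every demand distribution have a decision-corrected arrival rate?***

We call these horizons *universal* and write $\mathcal T$ for the set of them. Er and Liu treat the case $\mathcal T=\{1,2,\dots\}$. Our contributions are the following.

- **A condition for each horizon.** Theorem 1 gives a necessary and sufficient condition for $T\in\mathcal T$.
- **Existence in every network.** Theorem 2 shows that $T\in\mathcal T$ whenever $T\gamma\ge m-1$, and that $m-1$ cannot be lowered. Beyond twice this threshold, the fluid solution can also be made unique.
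- **A classification.** Theorem 3 shows that $\mathcal T\cup\{0\}$ is a numerical semigroup and that every numerical semigroup occurs.
- **The exact complexity.** By Theorem 4, deciding whether $T\in\mathcal T$ is polynomial for $T=1$ and $\Pi_2^p$-complete for each $T\ge2$.
- **A guarantee from data.** Theorems 5 and 6 show that $m-1$ expected slack periods suffice, that this number is sharp, and that the correction can then be computed without integer programming.

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 states the existence results and Section 5 the algorithm. Section 6 treats a hospital network, and Section 7 concludes. Proofs are in the appendices.

## 2. Literature Review

### 2.1. Point forecasts and scenario reduction

**Newsvendor networks.** The model goes back to Van Mieghem and Rudi (2002) and, for staffing, to Harrison and Zeevi (2005). The closest work is Er and Liu (2025). Besides the result above, their Theorem 3 gives a dual criterion for whether one given capacity vector can be reproduced, which they test by a mixed-integer program. Our Lemma 2(1) restates that criterion in terms of class prices. We determine when it can be met.

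**Few scenarios.** Homem-de-Mello et al. (2024) give conditions under which one scenario reproduces an optimal decision of a two-stage program. Er and Liu show that newsvendor networks can violate them. Bertsimas and Mundru (2023) and Islip et al. (2025) fit small scenario sets to decision quality. You et al. (2026) approximate the optimality conditions with one more scenario than a local dimension, using freely chosen probabilities. In our problem the decision must be exactly optimal and all periods have equal weight.

### 2.2. Equal-weight averages and inverse optimization

**Designs.** Seymour and Zaslavsky (1984) show that, on a path-connected space with a fully supported measure, the means of finitely many continuous functions are matched by equally weighted point sets of all large sizes. The qualitative part of our rounding lemma is a variant of this principle. Kane (2015) proves a size bound of the form $(m-1)/\kappa$ for $m$ functions, where $\kappa$ is the mass that a weighted rule can place at the least favorable point. Our bound involves only the mass at the zero price. This matters when penalties are high, since $\kappa$ then tends to zero while $\gamma$ tends to one.

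**Complexity and semigroups.** Buchheim and Duer (2025) prove that it is NP-complete to make a given point optimal in a general linear program with a parametrized right-hand side. Our hardness result concerns newsvendor networks and also quantifies over distributions. Encoding a coloring constraint by the size of a union appears in Bhaskar and Kumar (2019). Representing numerical semigroups by integer points of cones, which underlies Theorem 3, is studied by Bogart et al. (2023).

## 3. Two-Stage Capacity Model

### 3.1. Problem setup

The network is a bipartite graph of pools and classes with no isolated node. Each edge, or job, $j$ joins a pool $h(j)$ to a class $i(j)$. The only nonzero entries in column $j$ of $A$ and $R$ are $A_{h(j)j}>0$ and $R_{i(j)j}=1$. Let $\mu_{hi}=1/A_{hj}$ if job $j$ joins $h$ and $i$, and let $\mu_{hi}=0$ if no job does. Costs $c$ and penalties $p$ are positive. Demand is nonnegative with finite mean and may have any dependence across classes and periods.

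Two pools with proportional rate vectors $(\mu_{hi})_i$ are the same resource in different units. Deleting the one that is dearer per effective unit, or either one in a tie, does not affect the existence of a correction. We therefore assume that no two rate vectors are proportional.

We write $e_i$ for unit vectors. The *portfolio* of $b$ is $H(b)=\{h:b_h>0\}$.

### 3.2. Fluid approximation and universal horizons

For $\lambda\in(\mathbb R^n_+)^T$, the fluid problem is
$$\min_{b\ge0}\ J_\lambda(b):=Tc^\top b+\sum_{t=1}^T\pi(b,\lambda_t).\tag{P2}$$

**Definition 1 (Corrected rates and universal horizons).** A profile $\lambda$ is *decision-corrected* for $\mathcal D$ if (P1) and (P2) have a common minimizer. It is *strictly corrected* if, in addition, (P2) has only one minimizer. A horizon $T$ is *universal* if every distribution of $(D_1,\dots,D_T)$ has a decision-corrected profile.

The first notion is the one used in Theorem 3 of Er and Liu. A strictly corrected profile works under every tie-breaking rule.

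**Remark 1 (Ties).** For almost every $c$, the two notions coincide. View (P2) as a linear program in $(b,x_1,\dots,x_T)$. Its edge directions belong to a finite set that does not depend on $\lambda$. Two optimal capacities require an edge along which $b$ changes and the cost does not. For each $T$, this confines $c$ to finitely many hyperplanes.

## 4. Existence of Corrected Fluid Approximations

Let $U=\prod_i[0,p_i]$ be the set of class prices. At prices $u$, one unit of pool $h$ is worth
$$f_h(u)=\max_i\mu_{hi}u_i .$$
Write $f=(f_1,\dots,f_m)$.

**Lemma 1 (Dual form of the lost-demand cost).** *For all $b,D\ge0$,*
$$\pi(b,D)=\max_{u\in U}\{u^\top D-b^\top f(u)\}.\tag{1}$$

For a set $H$ of pools, write $y\preceq_H c$ if $y\le c$ and $y_h=c_h$ for all $h\in H$.

**Definition 2 (Price laws and certificates).** A *price law* for $H$ is a finitely supported random vector $u\in U$ with $\mathbb Ef(u)\preceq_Hc$. A *$T$-certificate* for $H$ is a list $u_1,\dots,u_T\in U$ with
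$$\frac1T\sum_{t=1}^Tf(u_t)\preceq_Hc.$$
Let $s=c-\frac1T\sum_tf(u_t)$. The certificate is *rigid* if $u_{ti}<p_i$ for all $t,i$, and the vectors $f(u_t)$ together with $\{e_h:s_h>0\}$ span $\mathbb R^m$.

A price law or certificate for $H$ also serves every subset of $H$.

**Lemma 2 (Certificates and fluid solutions).** *Let $b\ge0$.*

1. *The vector $b$ solves (P2) for some profile if and only if $H(b)$ has a $T$-certificate.*
2. *If $H(b)$ has a rigid $T$-certificate, then $b$ is the unique solution of (P2) for some profile.*

### 4.1. Universal existence at a fixed horizon

Some portfolios are optimal only through a tie with another portfolio, and these need not be reproduced. The next definition isolates the ones that matter.

**Definition 3 (Stable portfolios and the margin).** A set $H$ is *stable* if it has a price law for every cost vector in some neighborhood of $c$. If $H$ has a price law, let $\gamma(H)$ be the supremum of $\mathbb P(u=0)$ over its price laws. The *margin* of the network is
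$$\gamma=\min\{\gamma(H):H\text{ is stable}\}.$$

The empty set is stable, so $\gamma$ is well defined. Stability and the margin depend only on $(A,R,c,p)$.

**Lemma 3 (Stable optima).** *For every $T$ and $\mathcal D$, some solution of (P1) has a stable portfolio.*

**Theorem 1 (Necessary and sufficient condition at a fixed horizon).** *For every network and every $T\ge1$, the following are equivalent.*

**(A)** *The horizon $T$ is universal.*

**(B)** *Every stable set of pools has a $T$-certificate.*

The following example shows that a longer horizon is not always better.

**Example 1 (Two periods suffice and three do not).** Pools 1 and 3 are dedicated to classes 1 and 2, respectively, and pool 2 serves both. All rates are one, $p=(10,10)$, and $c=(5,9,5)$.

Put probabilities $0.4,\,0.4,\,0.1,\,0.1$ on the prices $(10,0),(0,10),(10,10),(0,0)$. This writes $c$ as an interior point of the tetrahedron formed by their images under $f$, so the full portfolio is stable. It has the 2-certificate $(9,1),(1,9)$ and the 5-certificate $(10,0),(10,0),(0,10),(0,10),(5,5)$. Concatenation covers every $T$ other than 1 and 3.

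Any certificate for the full portfolio satisfies $\sum_tu_{t1}=\sum_tu_{t2}=5T$ and $\sum_t\min(u_{t1},u_{t2})=T$. If $T$ is odd, one class has the strictly larger price in at most $(T-1)/2$ periods. Its prices in the other periods sum to at least 5, so $T\ge5$. Hence $\mathcal T=\{2,4,5,6,\dots\}$. ∎

Our main result bounds the exceptional horizons in every network.

**Theorem 2 (Sharp horizon threshold).** *Every network has $\gamma>0$, and the following hold.*

1. *If $T\gamma\ge m-1$, then $T$ is universal.*
2. *If $T\gamma>2(m-1)$, then every distribution has a strictly corrected profile.*
3. *For all $m\ge2$, $T\ge m-1$ and $\varepsilon>0$, there is a network with $m$ pools in which $T\gamma\ge m-1-\varepsilon$ and $T$ is not universal.*

Part 3 also shows that no threshold can depend on $m$ alone, even when $m=2$. The next theorem identifies all possible patterns of exceptions.

**Theorem 3 (Classification of the sets of universal horizons).** *For a set $\mathcal N$ of positive integers, the following are equivalent.*

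**(A)** *$\mathcal N$ is the set of universal horizons of some network.*

**(B)** *$\mathcal N$ is closed under addition and omits only finitely many positive integers. That is, $\mathcal N\cup\{0\}$ is a numerical semigroup.*

In particular, all horizons are universal exactly when $T=1$ is. That horizon is also computationally special.

**Theorem 4 (Complexity of universal existence).** *Let the network data be rational.*

1. *The horizon $T=1$ is universal if and only if every pool $h$ with $\{h\}$ stable serves a class $i$ such that*
$$c_h/\mu_{hi}=\min\Big\{p_i,\ \min_{g:\mu_{gi}>0}c_g/\mu_{gi}\Big\}.$$
*This can be checked in polynomial time.*
2. *For each fixed $T\ge2$, deciding whether $T$ is universal is $\Pi_2^p$-complete. Deciding whether a given $b$ solves (P2) for some profile is NP-complete. Both statements hold even when all penalties and nonzero rates equal one.*

The condition in part 1 is that of Er and Liu, except that they impose it on every pool bought in some optimum, including tied optima. By part 2, no polynomial-time test exists at any other horizon unless P = NP. Nor can universality at such a horizon be reduced in polynomial time to the feasibility of a mixed-integer program, unless the polynomial hierarchy collapses.

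Simple sufficient conditions are nevertheless available. Let
$$\rho_i=\min_{h:\mu_{hi}>0}\frac{c_h}{\mu_{hi}p_i}$$
be the smallest ratio of service cost to penalty for class $i$.

**Proposition 1 (Quick checks).**

1. *Every network satisfies $\gamma\ge1-\sum_i\rho_i$.*
2. *Suppose that the network is a forest, each pool serves at most $\Delta$ classes, and $\rho_i\le1/(2\Delta+1)$ for all $i$. Then every $T\ge\Delta+1$ is universal, whatever the size of the network. For each $\Delta\ge2$, there is such a network in which $T=\Delta$ is not universal.*

### 4.2. Distribution-dependent existence

Call period $t$ *slack* under $b$ if $\pi(\theta b,D_t)=0$ for some $\theta\in[0,1)$. In such a period, all demand can be served with capacity to spare.

**Theorem 5 (Slack periods guarantee a correction).** *Let $b$ solve (P1), and let $S$ be the expected number of slack periods under $b$.*

1. *If $S\ge m-1$, then $b$ solves (P2) for a profile with at most $m$ distinct nonzero vectors.*
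2. *For all $m\ge2$, $T\ge m-1$ and $\varepsilon>0$, there are a network with $m$ pools and a finitely supported distribution for which $S\ge m-1-\varepsilon$ and no decision-corrected profile exists.*

For instance, suppose that an optimal daily plan has spare capacity in 90% of its 24 hours on average. A correction then exists in every network with at most 22 pools, regardless of its structure and number of classes.

## 5. Correction Method

Suppose that $Z$ demand paths have been observed. List their $N=ZT$ one-period demand vectors as $D^1,\dots,D^N$. The algorithm builds a profile from at most $m$ vectors of served demand.

**Algorithm 1 (Correction by linear programming).**

- **Step 1: Solve the sample problem.** Minimize $c^\top b+\frac1N\sum_\tau\pi(b,D^\tau)$ as a linear program. Record the capacity $b$, the allocations $x^\tau$, and the capacity multipliers $y^\tau$. Scale the multipliers by $N$, so that $\frac1N\sum_\tau y^\tau\preceq_{H(b)}c$.
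- **Step 2: Select observations.** Find a basic optimal solution of
$$\min\Big\{\sum_\tau w_\tau:\ \sum_\tau w_\tau y^\tau\preceq_{H(b)}c,\ w\ge0\Big\}.$$
- **Step 3: Fill the horizon.** If $\sum_\tau\lceil Tw_\tau\rceil\le T$, return a profile that equals $Rx^\tau$ in $\lceil Tw_\tau\rceil$ periods for each $\tau$, and zero in the rest. Otherwise, stop without a conclusion.

**Theorem 6 (Correctness of Algorithm 1).** *Any returned profile is decision-corrected for the empirical distribution. A profile is returned whenever the observed paths contain, on average, at least $m-1$ slack periods under $b$.*

The algorithm runs in polynomial time. It can be tried first, with the mixed-integer program of Er and Liu reserved for the inconclusive case.

## 6. Numerical Illustration

The hospital network of Er and Liu (2025, Section 6) has $T=24$, six classes and seven pools. The pools serve the class sets $\{1\},\{2\},\{2\},\{3,4\},\{5\},\{5,6\},\{6\}$ at unit rates, with
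$$24c=(50,60,40,70,60,80,70),\qquad p=(140,135,130,120,150,175).$$
Their universal condition fails here, so they verify existence separately on each data set.

Pool 2 is a dearer copy of pool 3, and deleting it leaves $m=6$. We have
$$24\sum_i\rho_i=\tfrac{50}{140}+\tfrac{40}{135}+\tfrac{70}{130}+\tfrac{70}{120}+\tfrac{60}{150}+\tfrac{70}{175}<2.6 .$$
Proposition 1 gives $24\gamma>21.4>2(m-1)$. By Theorem 2, every demand distribution on this network has a strictly corrected 24-hour profile.

Holding the per-period costs fixed, we can find all of $\mathcal T$. Proposition 1(2), with $\Delta=2$, covers $T\ge3$. The prices
$$24u_1=(50,40,70,0,70,50),\qquad 24u_2=(50,40,70,0,50,90)$$
form a 2-certificate for the full portfolio. Finally, $\{6\}$ is stable, by criterion (5) in Appendix B with $p_5q_5=p_6q_6=50/24$ and all other $q_i=0$. Pool 6 is cheapest for neither of its classes. Thus $T=1$ is the only horizon at which universal existence fails.

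## 7. Conclusion

Fluid approximation can be corrected for all demand distributions in every newsvendor network, at all but finitely many horizons. We have bounded the exceptions sharply, classified the patterns they can form, and determined the complexity of recognizing them.

Two questions remain open. We do not know whether the factor two in Theorem 2(2) is needed, although by Remark 1 it matters only on a null set of costs. We also have not studied which of the many corrected profiles is easiest to forecast.

## Appendix A. Proofs of the Existence Results

The cost vectors for which $H$ has a price law form the closed convex set
$$C_H=\operatorname{conv}f(U)+\operatorname{cone}\{e_h:h\notin H\}.$$
Thus $H$ is stable exactly when $c\in\operatorname{int}C_H$.

### A.1. Prices and stable portfolios

**Proof of Lemma 1.** Linear programming duality gives
$$\pi(b,D)=\max\{(p-z)^\top D-b^\top y:\ y,z\ge0,\ A^\top y+R^\top z\ge R^\top p\}.\tag{2}$$
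Replacing $z$ by $\min(z,p)$ preserves feasibility and does not lower the objective. With $u=p-z\in U$, the constraints become $y\ge f(u)$. Since $b\ge0$, the choice $y=f(u)$ is best. ∎

**Proof of Lemma 2.** Let $H=H(b)$.

*Necessity in part 1.* Suppose that $b$ solves (P2) with allocations $x_t$. There are multipliers $(y_t,z_t)$ that are feasible in (2), satisfy complementary slackness, and have $\frac1T\sum_ty_t\preceq_Hc$. Put $u_t=(p-z_t)^+$, so that $f(u_t)\le y_t$.

If $h\in H$ and $y_{th}>0$, then $(Ax_t)_h=b_h>0$, so some job $j$ of pool $h$ is active. Its dual constraint is tight, which gives $y_{th}=\mu_{h\,i(j)}u_{t\,i(j)}$. Hence $f_h(u_t)=y_{th}$ for all $h\in H$, and the $u_t$ form a certificate.

*Sufficiency in part 1.* Given a certificate, let $i(t,h)$ be the first class that attains $f_h(u_t)$. Following Er and Liu, set
$$\lambda_t=\sum_{h:\,f_h(u_t)>0}b_h\,\mu_{h\,i(t,h)}\,e_{i(t,h)} .$$
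Equal prices give equal vectors $\lambda_t$, and a zero price gives $\lambda_t=0$. Capacity $b$ can serve all of $\lambda_t$, so $J_\lambda(b)=Tc^\top b$. Also, $u_t^\top\lambda_t=b^\top f(u_t)$.

For $b'\ge0$, put $g_t=(b-b')^\top f(u_t)$. By (1), $\pi(b',\lambda_t)\ge\theta g_t$ whenever $\theta\ge0$ and $\theta u_t\in U$. Since $s^\top b=0$,
$$J_\lambda(b')-J_\lambda(b)=Ts^\top b'+\sum_t\big[\pi(b',\lambda_t)-g_t\big].$$
Every term is nonnegative, so $b$ is optimal.

*Part 2.* If $b'$ is also optimal, every term above vanishes. Thus $b'_h=0=b_h$ whenever $s_h>0$. Rigidity gives $g_t=\pi(b',\lambda_t)\ge\theta g_t$ for all $\theta$ near 1, so $g_t=0$. Hence $b-b'$ is orthogonal to a spanning set, and $b'=b$. ∎

The next lemma is a finite form of the uniqueness of the spectral measure of a max-stable law (de Haan and Resnick 1977). We include a direct proof.

**Lemma 4.** *The functions $f_1,\dots,f_m$ are linearly independent on $U$.*

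**Proof.** Suppose that $d^\top f=0$ on $U$ with $d\ne0$. By homogeneity, the identity holds on $\mathbb R^n_+$. Among the pools with $d_h\ne0$, choose $h$ whose class set $I$ is maximal under inclusion. For $K\subseteq I$ and small $\epsilon>0$, define
$$u^K_i=(1-\epsilon\mathbf 1\{i\in K\})/\mu_{hi}\quad(i\in I),\qquad u^K_i=0\quad(i\notin I).$$
Put $L_g=\sum_{K\subseteq I}(-1)^{|K|}f_g(u^K)$.

Let $g\ne h$ have $d_g\ne0$. The ratios $\mu_{gi}/\mu_{hi}$, $i\in I$, cannot all equal one positive number, since maximality of $I$ would then make the two pools proportional. So either all these ratios vanish or one is below their maximum. In both cases, for small $\epsilon$, there is an $i\in I$ whose membership in $K$ does not affect $f_g(u^K)$. Thus $L_g=0$.

On the other hand, $f_h(u^K)=1$ for $K\ne I$ and $f_h(u^I)=1-\epsilon$. So $L_h=\pm\epsilon$, contradicting $\sum_gd_gL_g=0$. ∎

**Proof of Lemma 3.** The function $J_{\mathcal D}$ is continuous and coercive, so its minimizers form a nonempty compact set. Choose a minimizer $b$ that maximizes
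$$\Phi(b)=\int_Ub^\top(f(u)-c)\,du,$$
and let $H=H(b)$.

Suppose that $c\notin\operatorname{int}C_H$. By separation, some $d\ne0$ satisfies $d^\top c\le d^\top c'$ for all $c'\in C_H$. Therefore $d_h\ge0$ for $h\notin H$, and $d^\top(f(u)-c)\ge0$ on $U$. For small $\epsilon>0$, the vector $b+\epsilon d$ is nonnegative. By (1),
$$c^\top b+\pi(b,D)=\max_{u\in U}\{u^\top D-b^\top(f(u)-c)\},$$
so $b+\epsilon d$ costs no more than $b$ under any demand. It is therefore also a minimizer.

The continuous function $d^\top(f(u)-c)$ is not identically zero. Otherwise, $u=0$ would give $d^\top c=0$, and then $d^\top f=0$ would contradict Lemma 4. Hence $\Phi(b+\epsilon d)>\Phi(b)$, a contradiction. ∎

### A.2. Rounding a price law

Let $\|u\|=\max_iu_i/p_i$. Divide $\mathbb R^n_+$ into finitely many polyhedral cones according to which classes attain $f_1(u),\dots,f_m(u)$ and $\|u\|$. All of these functions are linear on each cone. Let $V\subset U$ be the finite set of generators of the extreme rays, normalized by $\|v\|=1$. Every $u\ge0$ then has coefficients $a_v\ge0$ with
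$$f(u)=\sum_{v\in V}a_vf(v),\qquad\|u\|=\sum_{v\in V}a_v.$$

Suppose that $H$ has a price law, and consider the linear program
$$\min\Big\{\sum_{v\in V}w_v:\ \sum_{v\in V}w_vf(v)+\sum_{h\notin H}s_he_h=c,\ \ w,s\ge0\Big\}.\tag{3}$$
Averaging the coefficients $a_v$ turns any price law into a feasible point of value $\mathbb E\|u\|\le\mathbb P(u\ne0)$. Conversely, a feasible point of value at most one gives a price law, with mass $w_v$ at $v$ and the remaining mass at zero. Consequently, for every price law $u$,
$$\text{optimal value of (3)}=1-\gamma(H)\le\mathbb E\|u\|.\tag{4}$$

**Lemma 5 (Rounding).** *Suppose that $H$ has a price law.*

1. *If $T\gamma(H)\ge m-1$, then $H$ has a $T$-certificate with at most $m$ distinct nonzero prices.*
2. *If $H$ is stable and $T\gamma(H)>2(m-1)$, then $H$ has a rigid $T$-certificate in which at least $T\gamma(H)-2m$ prices are zero.*

**Proof.** Let $(w,s)$ be feasible in (3). For each $v$ with $w_v>0$, suppose we have an integer $N_v\ge Tw_v$, and that $\sum_vN_v\le T$. Use the price $(Tw_v/N_v)v\in U$ in $N_v$ periods, and zero in the remaining periods. By homogeneity, the average of $f$ is $\sum_vw_vf(v)$, so this list is a certificate.

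*Part 1.* A basic optimal solution of (3) has at most $m$ positive variables. With $N_v=\lceil Tw_v\rceil$,
$$\sum_vN_v<T(1-\gamma(H))+m\le T+1.$$
The left side is an integer, so it is at most $T$.

*Part 2.* Take a basic optimal solution with $r$ positive variables. Since $c\ne0$, we have $r\ge1$. The corresponding columns span a subspace $W$ of dimension $r$ that contains $c$. By stability, $c$ is interior to the cone generated by all columns of (3). The images of the columns therefore positively span $\mathbb R^m/W$.

Steinitz's theorem states that a finite set that positively spans $\mathbb R^k$ has a positively spanning subset of size at most $2k$ (see Davis 1954). Choose such a subset of at most $2(m-r)$ columns. Modulo $W$, the negative of their sum is a nonnegative combination of them. Hence some combination with strictly positive coefficients lies in $W$.

Add a small multiple of this combination to the solution, and restore the equations by adjusting the $r$ original variables. The new feasible point has at most $2m-r\le2m-1$ positive variables, and their columns span $\mathbb R^m$. Its value is arbitrarily close to $1-\gamma(H)$.

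Now set $N_v=\lfloor Tw_v\rfloor+1$ whenever $w_v>0$. For any prescribed $\epsilon>0$, a small enough perturbation gives
$$\sum_vN_v\le T(1-\gamma(H))+2m-1+\epsilon.$$
For small $\epsilon$, this is below both $T+1$ and $T-T\gamma(H)+2m$. Since $N_v>Tw_v$, all prices are strictly below $p$. The certificate is therefore rigid. ∎

### A.3. Universal existence

**Proof of Theorem 1.** (B) ⇒ (A) follows from Lemma 3 and Lemma 2(1).

For (A) ⇒ (B), let $H$ be stable. It has a price law for the costs $(1+\epsilon)c$, for some $\epsilon>0$. Mixing this law with the zero price shows that
$$\gamma(H)\ge\epsilon/(1+\epsilon)>0.$$
Let $b$ be the indicator vector of $H$. By Lemmas 5(2) and 2(2), for large $L$ there is a profile $\lambda=(\lambda_1,\dots,\lambda_L)$ whose unique fluid solution is $b$.

Draw $\ell$ uniformly from $\{1,\dots,L\}$ and set $D_1=\dots=D_T=\lambda_\ell$. For this distribution, $J_{\mathcal D}=(T/L)J_\lambda$, so $b$ is the unique solution of (P1). By (A), $b$ solves a $T$-period fluid problem. Lemma 2(1) then gives a $T$-certificate for $H$. ∎

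**Proof of Theorem 2.** We just showed that $\gamma(H)>0$ for each of the finitely many stable sets, so $\gamma>0$. Parts 1 and 2 follow by applying Lemmas 5 and 2 to the optimum from Lemma 3.

For part 3, fix $0<\epsilon<\min\{1/2,\varepsilon/m\}$. Take $m$ classes and unit rates. Pool $i<m$ serves only class $i$, and pool $m$ serves every class. With $w=(T-m+1+\epsilon)/T$, set
$$p_i=2T/\epsilon,\quad c_i=2\quad(i<m),\qquad p_m=1,\quad c_m=2(m-1)+w .$$

Give probability $\epsilon/T$ to each price $p_ie_i$ with $i<m$, and probability $w$ to $e_m$. Give the remaining probability $(m-1-m\epsilon)/T>0$ to zero. Then $\mathbb Ef(u)=c$. The $m+1$ values of $f$ are affinely independent and have positive probabilities, so the full portfolio is stable. The same law serves every subset, so $T\gamma\ge m-1-m\epsilon>m-1-\varepsilon$.

A $T$-certificate for the full portfolio would satisfy
$$\sum_tu_{ti}=2T\quad(i<m),\qquad\sum_t\max_iu_{ti}=2T(m-1)+T-m+1+\epsilon .$$
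Assign each period to one class that attains the maximum. If some class $i<m$ receives no period, the sum of the maxima is at most $2T(m-2)+T$. Otherwise, class $m$ receives at most $T-m+1$ periods, and the sum is at most $2T(m-1)+T-m+1$. Both bounds are too small. By Theorem 1, $T$ is not universal. ∎

**Proof of Proposition 1.** Let $u$ be a price law for a stable set, and put $a_i=\mathbb Eu_i$. Since $\mu_{hi}a_i\le c_h$ for all $h$, we have $a_i\le\rho_ip_i$. Thus $\mathbb E\|u\|\le\sum_i\rho_i$, and part 1 follows from (4).

For part 2, certificates can be concatenated, so it suffices to treat $\Delta+1\le T\le2\Delta+1$. Let $K$ be the set of probability vectors in $\mathbb R^T$ with at most two nonzero entries. This set is path-connected. We seek prices $u_{ti}=Ta_i\alpha^i_t$ with $\alpha^i\in K$. Such prices lie in $U$ because $T\rho_i\le1$.

Root each tree at a class, choose that class's vector arbitrarily, and process the pools outward. When pool $h$ is reached, its parent's vector is fixed, and the vectors of its at most $\Delta-1$ children are free. Consider two choices.

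- If the children copy the parent, the average of $f_h$ is $\max_i\mu_{hi}a_i$.
- If they take distinct unit vectors outside the parent's support, the average is $\sum_i\mu_{hi}a_i$.

The target $\mathbb Ef_h(u)$ lies between these values, so it is attained by continuity. Processing all pools gives a certificate, and Theorem 1 applies.

For the last assertion, take unit rates and penalties and $0<\delta<1/(2\Delta+1)$. Form two disjoint sets of $\Delta$ classes. Give each class a dedicated pool of cost $\delta$, and each set a shared pool of cost $\Delta\delta$. Add a linking pool of cost $3\delta/2$ that serves one class $i$ of the first set and one class $i'$ of the second.

The full portfolio has a price law. It puts mass $\delta/2$ on each of $e_i$, $e_{i'}$ and $e_i+e_{i'}$, mass $\delta$ on every other unit vector, and the rest on zero. In a $\Delta$-certificate, two classes of the same set could not have positive prices in the same period. Each class would therefore occupy exactly one period, and the linking pool would average $\delta$ or $2\delta$. So there is no $\Delta$-certificate.

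The costs for which the full portfolio has a $\Delta$-certificate form a compact set. By Lemma 4, $\operatorname{conv}f(U)$ has nonempty interior. Moving $c$ slightly into that interior makes the full portfolio stable without creating a certificate or violating the bound on $\rho_i$. ∎

### A.4. Distribution-dependent existence and the algorithm

**Proof of Theorem 5.** *Part 1.* Let $H=H(b)$. We claim that
$$c\in(1-S/T)\operatorname{conv}f(U)+\operatorname{cone}\{e_h:h\notin H\}.$$
If not, strict separation gives a vector $d$ with $d_h\ge0$ for $h\notin H$ and
$$d^\top c<(1-S/T)\beta,\qquad\text{where }\beta=\min_{u\in U}d^\top f(u)\le0.$$
For small $\epsilon>0$, we have $b+\epsilon d\ge0$. By (1), the quotient $[\pi(b+\epsilon d,D_t)-\pi(b,D_t)]/\epsilon$ is at most $-\beta$. If period $t$ is slack, the quotient is zero for all small $\epsilon$, since eventually $b+\epsilon d\ge\theta b$. The reverse Fatou lemma gives
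$$\limsup_{\epsilon\downarrow0}\frac{J_{\mathcal D}(b+\epsilon d)-J_{\mathcal D}(b)}{\epsilon}\le Td^\top c-(T-S)\beta<0,$$
which contradicts optimality.

The claim shows that $H$ has a price law and that $T\gamma(H)\ge S$. Now apply Lemma 5(1) and the construction in Lemma 2.

*Part 2.* Use the network from Theorem 2(3), whose full portfolio $H$ has $T\gamma(H)>m-1-\varepsilon$ and no $T$-certificate. Take the distribution built for $H$ in the proof of Theorem 1. Its unique optimum has portfolio $H$, so it has no corrected profile. By Lemma 5(2), each period has zero demand with probability at least $\gamma(H)-2m/L$. Such periods are slack, so $S\ge m-1-\varepsilon$ for large $L$. ∎

**Proof of Theorem 6.** Let $z^\tau$ be the scaled demand multipliers in Step 1. Each pair $(y^\tau,z^\tau)$ is optimal in (2) for $(b,D^\tau)$. Complementary slackness gives
$$(p-z^\tau)^\top Rx^\tau=(y^\tau)^\top Ax^\tau=b^\top y^\tau .$$
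By (2), $\pi(b',Rx^\tau)\ge\max\{0,(b-b')^\top y^\tau\}$ for every $b'\ge0$. Also, $\pi(b,Rx^\tau)=0$. A returned profile therefore satisfies
$$J_\lambda(b')\ge Tc^\top b'+T\sum_\tau w_\tau(b-b')^\top y^\tau\ge Tc^\top b=J_\lambda(b).$$

If observation $\tau$ is slack, then
$$0=\pi(\theta b,D^\tau)\ge\pi(b,D^\tau)+(1-\theta)b^\top y^\tau,$$
so $y^\tau$ vanishes on $H(b)$. Putting weight $1/N$ on each non-slack observation is thus feasible in Step 2. Its value is $1-S/T$, where $S$ is the average number of slack periods per path. A basic optimum has at most $m$ positive weights, so
$$\sum_\tau\lceil Tw_\tau\rceil<T-S+m\le T+1.$$
Hence Step 3 returns a profile. ∎

## Appendix B. Proofs of the Classification and Complexity Results

Both proofs use networks of the following form. All penalties equal one. A set $I$ of classes is partitioned into *groups*, and there are two kinds of pools.

- Each group $G$ has a *floor* pool of cost $c_G$, which serves exactly the classes of $G$ at rate one.
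- Each *cap* pool $h$ has prescribed rates on $I$. It also serves a private class outside $I$, at a rate greater than $c_h$.

No two of these pools are proportional. Let $F$ be a family of groups. A finitely supported random vector $u\in[0,1]^I$ *satisfies* $F$ if
$$\mathbb E\max_{i\in G}u_i\ge c_G\quad(G\in F),\qquad\mathbb E\max_{i\in I}\mu_{hi}u_i\le c_h\quad(\text{every cap }h).$$
A list of $T$ vectors satisfies $F$ if a uniform draw from the list does.

**Lemma 6.** *Let $H$ be a set of pools whose floors are those of $F$. Then $H$ has a price law if and only if some $u$ satisfies $F$. It has a $T$-certificate if and only if some list of length $T$ satisfies $F$. If some $u$ satisfies $F$ with all inequalities strict, then $H$ is stable.*

**Proof.** A price law or certificate, restricted to $I$, satisfies $F$.

Conversely, set the prices of groups outside $F$ to zero. Scale down each group in $F$ until its floor inequality is tight. The groups are disjoint, and these operations preserve the cap inequalities. Then raise the price of each private class, as a constant, from zero toward one. At price one, the mean value of its cap exceeds $c_h$, so equality holds at some point. This gives the required law or certificate.

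Strict inequalities persist under small changes of $c$, which proves the last statement. ∎

**Proof of Theorem 3.** (A) ⇒ (B). Concatenating certificates and applying Theorem 1 shows that $\mathcal T$ is closed under addition. Its complement is finite by Theorem 2.

(B) ⇒ (A). Choose $M\ge1$ such that $\mathcal N$ contains every integer above $M$. The elements of $\mathcal N$ up to $2M+1$ generate it under addition. Call them $g_1,\dots,g_k$, and put $\epsilon=1/(4M)$.

Let $I$ be a disjoint union of blocks of sizes $g_1,\dots,g_k$. All of $I$ forms a single group, with floor cost $1-\epsilon$. For each ordered pair $i\ne i'$ in one block, add a cap of cost $1+\epsilon$. Its rate is 2 on $i$, 0 on $i'$, 1 on the rest of $I$, and 2 on its private class.

Consider the list of the $g_l$ unit vectors of block $l$. On this list, the floor and every cap have average value exactly one, so all inequalities hold strictly. By Lemma 6, the full portfolio is stable and has a $g_l$-certificate. This certificate serves every portfolio. Hence $g_l\in\mathcal T$ for all $l$, and $\mathcal N\subseteq\mathcal T$.

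Conversely, let $T\le M$ be universal. Then some list $u_1,\dots,u_T$ satisfies $\{I\}$. Choose a class $i_t\in I$ of largest price in period $t$, and let $n_i=|\{t:i_t=i\}|$. The floor inequality gives $\sum_t(1-u_{t\,i_t})\le\epsilon T$. For the cap $h$ of the pair $(i,i')$,
$$(1+\epsilon)T\ge\sum_t\mu_{h\,i_t}u_{t\,i_t}\ge\sum_t\mu_{h\,i_t}-2\epsilon T=T+n_i-n_{i'}-2\epsilon T .$$
So $n_i-n_{i'}\le3\epsilon T<1$. The integers $n_i$ are therefore constant on each block. Thus $T=\sum_in_i$ is a sum of generators, and $T\in\mathcal N$. ∎

**Proof of Theorem 4(1).** Put $\bar u_i=\min\{p_i,\min_{g:\mu_{gi}>0}c_g/\mu_{gi}\}$. Then $f(\bar u)\le c$, and every 1-certificate is at most $\bar u$. So $H$ has a 1-certificate exactly when $f_h(\bar u)=c_h$ for all $h\in H$. Subsets of stable sets are stable, and Theorem 1 gives the stated condition.

We next show that $\{h\}$ is stable if and only if some $q\ge0$ satisfies
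$$\sum_iq_i\le1,\qquad\sum_i\mu_{hi}p_iq_i>c_h,\qquad\sum_i\mu_{gi}p_iq_i<c_g\quad(g\ne h).\tag{5}$$
Given $q$, put mass $q_i$ on $p_ie_i$ and the rest on zero. For every cost vector near $c$, scaling down these prices gives a price law for $\{h\}$.

Conversely, take a price law for nearby costs $c'$ with $c'_h>c_h$ and $c'_g<c_g$ for $g\ne h$. In each realization, keep one coordinate that attains $f_h(u)$ and set the others to zero. This preserves $f_h$ and raises no $f_g$. Then $q_i=\mathbb Eu_i/p_i$ satisfies (5).

Condition (5) can be tested by one linear program per pool. ∎

**Proof of Theorem 4(2).** Fix $T\ge2$.

*Membership.* Existence of a $T$-certificate is in NP: guess the class that attains each $f_h(u_t)$, and solve the resulting linear system.

Stability is also in NP. By convexity, $H$ is stable exactly when, for some $\epsilon>0$, all $2m$ vectors $c\pm\epsilon e_h$ lie in $C_H$. By (3), each then has a price law supported on zero and at most $m$ points of $V$. Points of $V$ have polynomial encoding length, since they generate extreme rays of cones defined by the input data. It thus suffices to guess at most $2m^2$ rational points of $U$ and solve a linear program in the probabilities and $\epsilon$.

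By Theorem 1, $T$ fails to be universal exactly when some stable set has no certificate. This is a $\Sigma_2^p$ statement, so universality is in $\Pi_2^p$.

*Construction.* Deciding the truth of $\forall\xi\,\exists\zeta\,\Psi(\xi,\zeta)$, for a 3-CNF formula $\Psi$, is $\Pi_2^p$-complete (Stockmeyer 1976). Given such a formula, form a hypergraph. Its vertices are the literals, a root $r$, and $T-2$ padding vertices. Its *required* edges are:

- the pair of literals of each variable;
- the literals of each clause together with $r$;
- every pair of vertices that contains a padding vertex.

Each universal variable $\xi_k$ also has two *optional* edges, $G_k=\{r,\xi_k\}$ and $\bar G_k=\{r,\bar\xi_k\}$. Repeated edges are treated as distinct.

Put $\eta=1/(2T)$ and $\delta=1/(4T)$. The network has the following pools.

- Each edge $G$ becomes a group of classes $(G,v)$, $v\in G$, with floor cost $(2-\eta)\delta$.
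- Each vertex $v$ has a cap of cost $\delta$ that serves all classes $(G,v)$.
- Each universal variable $\xi_k$ has an extra cap of cost $\delta$ that serves $(G_k,r)$ and $(\bar G_k,\bar\xi_k)$.

All nonzero rates, including the private ones, equal one.

For an assignment $\alpha$ of the universal variables, let $F_\alpha$ consist of the required edges and the optional edges whose literal is true under $\alpha$.

*Step 1: Every family that can be satisfied is contained in some $F_\alpha$.* Suppose that $u$ satisfies a family containing both $G_k$ and $\bar G_k$. Let $X,Y,Y'$ be the prices of $(G_k,r)$, $(\bar G_k,r)$ and $(\bar G_k,\bar\xi_k)$. The floor of $G_k$ and the cap of vertex $\xi_k$ give $\mathbb EX\ge(1-\eta)\delta$. Take expectations in
$$\max(Y,Y')\le\max(X,Y)+\max(X,Y')-X .$$
The floor of $\bar G_k$, the cap of $r$ and the extra cap give $(2-\eta)\delta\le(1+\eta)\delta$. This contradicts $\eta\le1/4$.

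*Step 2: Every $F_\alpha$ can be satisfied strictly.* Let $X_v$ be independent Bernoulli variables with mean $q<\delta$. Set $u_{(G,v)}=X_v$ for $G\in F_\alpha$, and set all other prices to zero. Each cap has mean at most $q$, since an extra cap has only one active class. Each floor in $F_\alpha$ has mean at least $2q-q^2$. Because $\delta<\eta$, this exceeds $(2-\eta)\delta$ when $q$ is close to $\delta$.

*Step 3: If $\alpha$ extends to a satisfying assignment, some list of length $T$ satisfies $F_\alpha$.* Give color 1 to $r$ and the false literals, and color 2 to the true literals. Give the padding vertices the distinct colors $3,\dots,T$. For $G\in F_\alpha$, let $(G,v)$ have price $T\delta=1/4$ in the period given by the color of $v$. All other prices are zero. Each cap has average at most $\delta$. Each edge of $F_\alpha$ contains two colors, so its floor has average at least $2\delta$.

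*Step 4: The converse of Step 3.* Given a list satisfying $F_\alpha$, put
$$a_{tv}=\frac1{T\delta}\max_{G\ni v}u_{t,(G,v)}.$$
The vertex caps and the floors give
$$\sum_ta_{tv}\le1\quad\text{for all }v,\qquad\sum_t\max_{v\in G}a_{tv}\ge2-\eta\quad\text{for }G\in F_\alpha .$$
For a two-element edge $\{v,v'\}\in F_\alpha$, it follows that
$$\sum_ta_{tv}\ge1-\eta>1/2,\qquad\sum_t\min(a_{tv},a_{tv'})\le\eta.$$

Each padding vertex $v$ therefore has a period with $a_{tv}>1/(2T)=\eta$. In that period, every other vertex has value at most $\eta$. These periods are thus distinct, and we relabel them $3,\dots,T$. For an edge $G\in F_\alpha$ with no padding vertex,
$$\max_{v\in G}a_{1v}+\max_{v\in G}a_{2v}\ge2-(T-1)\eta>3/2 .$$
Each maximum is at most one, so both exceed $1/2$.

Give a non-padding vertex color 1 if $a_{1v}>1/2$, and color 2 otherwise. Since $a_{1v}+a_{2v}\le1$, every such edge contains both colors. Declare a literal true when its color differs from that of $r$. The variable edges make this assignment consistent, the optional edges make it extend $\alpha$, and the clause edges make it satisfy $\Psi$.

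*Conclusion.* Suppose that the quantified formula is true. By Lemma 6 and Step 1, the floors of any stable set lie in some $F_\alpha$. By Step 3 and Lemma 6, that set has a $T$-certificate. So $T$ is universal.

Suppose instead that some $\alpha$ has no satisfying extension. The floors of $F_\alpha$ form a stable set by Step 2, and this set has no $T$-certificate by Step 4. So $T$ is not universal. This proves $\Pi_2^p$-hardness.

Finally, take a formula with no universal variables. By Steps 3 and 4 and Lemmas 2 and 6, the all-ones capacity vector solves (P2) for some profile exactly when $\Psi$ is satisfiable. This proves NP-hardness, and membership in NP was shown above. ∎
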